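# The Exact Order of Gradient Dominance for Linear Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Identity shortcuts are widely credited with making deep networks easier to train. For linear residual networks, the square loss is known to be gradient dominated near the global minimizers whose parameter matrices all have full rank. We determine how flat the loss can be at the other minimizers. Let $r$ be the number of layers that each shortcut skips, and let $n$ be the dimension of the subspace fixed by the target map. With at least four residual units, the worst Łojasiewicz exponent over all global minimizers is exactly $1-1/(2s)$. Here $s=1$ if $r=1$ or $n=0$. Otherwise, $s=2$ for $r=2$, and $s=r+2n-2$ for $r\ge3$. Thus the exponent of a residual network with twelve layers can approach one as the width grows, whereas the exponent of a plain linear network is bounded in terms of its depth. With at least $2n$ units and $s>1$, we also show that the worst-case local rate of gradient descent is $\Theta(T^{-s/(s-1)})$.

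## 1 Introduction

Residual connections are a standard part of deep architectures, and linear residual networks are the simplest model in which to study their effect on the loss landscape. Such a network is a product of $l$ residual units. Each unit is the identity plus a product of $r$ parameter matrices, and $r$ is called the *shortcut depth*.

The local behavior of first-order methods depends on how the gradient compares with the loss. We say that a function $f$ with minimum value $f^*$ satisfies *gradient dominance of order* $s\ge1$ at a global minimizer $x^*$ if, for some $c>0$ and all $x$ near $x^*$,
$$
\|\nabla f(x)\|\ \ge\ c\,\big(f(x)-f^*\big)^{1-\frac1{2s}}. \tag{1}
$$
This is the Łojasiewicz gradient inequality with exponent $1-1/(2s)$. Order one is the usual gradient dominance condition, and a larger order allows a flatter loss.

Zhou and Liang (2017) proved that linear residual networks have order one at every global minimizer whose parameter matrices are all invertible. This excludes the configurations that shortcuts are designed to make easy, in which units pass some directions through unchanged. We therefore ask:

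*How flat can the loss be at the remaining global minimizers, and how does the answer depend on the shortcut depth?*

For a plain product of $r$ matrices, the worst order is $r$, whatever the width (Elhishi et al., 2026). One might expect a residual network to have order at most $r$, or at most its total depth $lr$. Both guesses are false as soon as $r\ge3$.

### 1.1 Our Contributions

Let $n$ be the dimension of the subspace fixed by the optimal linear predictor, and set
$$
s_\star=\begin{cases}1,& r=1\ \text{ or }\ n=0,\\ 2,& r=2,\ n\ge1,\\ r+2n-2,& r\ge3,\ n\ge1.\end{cases} \tag{2}
$$

**Gradient dominance at every minimizer:** For any number of units, the square loss has order $s_\star$ at every global minimizer. No rank or balancedness condition is imposed on the parameters.

**Sharpness:** With at least four units, there is a global minimizer at which no smaller order holds. For the identity target, the origin is such a minimizer. Hence two is the largest shortcut depth for which the order is bounded independently of the width.

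**Rate of gradient descent:** When $s_\star>1$, gradient descent converges locally at rate $O(T^{-s_\star/(s_\star-1)})$. With at least $2n$ units, we prove a matching worst-case lower bound.

### 1.2 Related Work

**Linear residual networks:** Hardt and Ma (2016) established gradient dominance near the origin for $r=1$. Zhou and Liang (2017) treated general $r$ at full-rank minimizers. Li et al. (2016) singled out $r=2$ through the Hessian at the origin, which vanishes for $r\ge3$. Zhang and Peyré (2026) proved exponential convergence under a condition on conserved quantities and a norm bound. Zhang et al. (2026) showed that a poorly placed single shortcut can lead to a sublinear rate, with an exponent determined by the depth.

**Łojasiewicz exponents of matrix products:** These are the closest results. Josz and Ouyang (2026) obtained the worst-case exponent $3/4$ for overparametrized two-factor problems with a rank-deficient target. After our change of variables, their result gives the case $r=2$. Elhishi et al. (2026) obtained the sharp exponent $1-1/(2r)$ for $r$ factors and a nonzero rank-deficient target, which corresponds to a single residual unit. We use their telescoping identity for the gradient blocks (their Lemma 2.3). With several units, that identity alone does not bound the error, because the contributions of different units can cancel.

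**Related techniques:** Our slow minimizers use a chain of substitutions, in the spirit of classical polynomials with large Łojasiewicz exponents (Kollár, 1999). Our upper bound uses valuations of characteristic polynomials, a standard tool in eigenvalue perturbation (Akian et al., 2016). It also uses a process of growing and merging intervals that resembles the ball construction of Sandier (1998). The passage from (1) to an upper bound for gradient descent is standard (Absil et al., 2005; Frankel et al., 2015).

## 2 Preliminaries of Linear Residual Networks

Let $X,Y\in\mathbb R^{d\times m}$ be the data. As in Zhou and Liang (2017), we assume that $\Sigma_{XX}=XX^\top$ and $\Sigma_{XY}=XY^\top$ are invertible. We write $[l]=\{1,\dots,l\}$ and let $u_1,\dots,u_d$ be the standard basis. For a matrix, $\|\cdot\|$ is the spectral norm and $\sigma_i$ is the $i$-th largest singular value. For parameter tuples and their gradients, $\|\cdot\|$ is the Euclidean norm.

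### 2.1 The Square Loss

The parameters are $A_{kq}\in\mathbb R^{d\times d}$ for $k\in[l]$ and $q\in[r]$, and the loss is
$$
f(A)=\tfrac12\|W_l\cdots W_1X-Y\|_F^2,\qquad W_k=I+A_{kr}\cdots A_{k1}.
$$
The optimal linear predictor $\Phi=\Sigma_{XY}^\top\Sigma_{XX}^{-1}$ is invertible. We define
$$
n=\dim\ker(\Phi-I).
$$
Generic data have $n=0$, while $n$ is close to $d$ when the target is a low-rank correction of the identity.

Since $f(A)-f^*=\frac12\|(W_l\cdots W_1-\Phi)\Sigma_{XX}^{1/2}\|_F^2$, we may replace $(X,Y)$ by $(\Sigma_{XX}^{1/2},\Phi\Sigma_{XX}^{1/2})$. From now on, $X$ and $Y$ are therefore square and invertible, $f^*=0$, and $M:=Y-X$ has rank $d-n$.

### 2.2 Unrolling the Network

The output of a residual network is its input plus the outputs of all its residual branches (He et al., 2016). In the linear case this gives a change of variables that decouples the units. For matrices $B_{kq}\in\mathbb R^{d\times d}$, define
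$$
P_k=B_{kr}\cdots B_{k1},\qquad e=\sum_{k=1}^lP_k-M,\qquad F(B)=\tfrac12\|e\|_F^2 .
$$

**Proposition 1.** *Define $B=\Psi(A)$ by $B_{k1}=A_{k1}W_{k-1}\cdots W_1X$ and $B_{kq}=A_{kq}$ for $q\ge2$. Then $f=F\circ\Psi$. The map $\Psi$ is an analytic diffeomorphism from the open set where all $W_k$ are invertible onto the open set where all $X+P_1+\dots+P_k$ are invertible. Every global minimizer $A^*$ lies in the first set, and $f$ has order $s$ at $A^*$ if and only if $F$ has order $s$ at $\Psi(A^*)$.*

The gradient of $F$ with respect to $B_{kq}$ is
$$
\nabla_{kq}F=(B_{kr}\cdots B_{k(q+1)})^\top\,e\,(B_{k(q-1)}\cdots B_{k1})^\top, \tag{3}
$$
where empty products equal $I$.

## 3 Gradient Dominance Condition

### 3.1 An Order That Holds at Every Minimizer

**Theorem 1.** *For all $l,r\ge1$, the loss $f$ satisfies gradient dominance of order $s_\star$ at every global minimizer.*

When $n=0$, this removes the full-rank assumption from the gradient dominance theorem of Zhou and Liang (2017), although our constant is not explicit. In all cases the order is independent of the number of units.

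The idea of the proof is as follows. If the gradient is small, then each $e^\top P_k$ is nearly nilpotent, while the sum of these matrices is close to the positive semidefinite matrix $e^\top e$. One would like to compare traces. The full trace is not accurate enough, because the singular values of $e$ may lie on many scales. We show that some *partial* trace is small for all units at once, and that finding it costs at most $2(n-1)$ in the order.

### 3.2 Minimizers That Attain the Order

**Theorem 2.** *Let $r\ge2$, $n\ge1$ and $l\ge4$. There are a global minimizer $A^*$ and a curve $A(t)\to A^*$, as $t\downarrow0$, such that*
$$
f(A(t))=\Theta(t^{2s_\star}),\qquad \|\nabla f(A(t))\|=O(t^{2s_\star-1}).
$$
*Consequently, no order smaller than $s_\star$ holds at $A^*$. For every $l\ge1$, the same statement holds with $r$ in place of $s_\star$.*

To see the mechanism, take $d=n=2$ and $r=3$, so that $M=0$. Three units suffice in this case, each with one active neuron per hidden layer:
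$$
P_1=(tu_1)\,t\,(tu_1)^\top,\qquad P_{2,3}=(u_1\pm tu_2)\Big(-\frac\mu2\Big)(u_1\pm tu_2)^\top,\qquad \mu=\frac{t^3}{1+t^4}.
$$
Then $e=\operatorname{diag}(t^7,-t^5)/(1+t^4)$. The last two units have moved the error of the first unit to a new coordinate and multiplied it by about $-t^2$. The loss is $\Theta(t^{10})$ and the gradient is $O(t^9)$, so the order is at least five. Repeating the transfer $n-1$ times gives $r+2n-2$.

The transfer needs a middle layer, which is why it is unavailable for $r=2$. It also needs separate units. Inside one unit, a middle weight would join the last two neurons, and its partial derivative would be $\Theta(t^7)$.

**Corollary 1.** *If $\Phi=I$ and $l\ge4$, then the least order of $f$ at $A=0$ is $1$ for $r=1$, $2$ for $r=2$, and $r+2d-2$ for $r\ge3$.*

For example, four units of depth three have least order $2d+1$ at the origin. This exceeds their total depth once $d\ge6$.

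## 4 Convergence of Gradient Descent

We now consider gradient descent in the original parameters,
$$
A^{(\tau+1)}=A^{(\tau)}-\alpha\nabla f(A^{(\tau)}).
$$
Throughout this section $r\ge2$ and $n\ge1$, so that $s_\star\ge2$.

### 4.1 Upper Bound

**Theorem 3.** *For every global minimizer $A^*$, there are a neighborhood $\mathcal N$ of $A^*$ and constants $\alpha_0,C>0$ such that*
$$
f(A^{(T)})\le C(\alpha T)^{-s_\star/(s_\star-1)}
$$
*for all $A^{(0)}\in\mathcal N$, $\alpha\in(0,\alpha_0]$ and $T\ge1$.*

### 4.2 Lower Bound

Theorem 2 does not by itself show that this rate is sharp, since the iterates could leave the flat curve quickly. A topological argument shows that some of them must be slow.

**Theorem 4.** *Let $l\ge2n$. There are a global minimizer $A^*$ and constants $\alpha_0,c>0$ with the following property. For every neighborhood $\mathcal N$ of $A^*$, every $\alpha\in(0,\alpha_0]$ and every sufficiently large $T$, some $A^{(0)}\in\mathcal N$ satisfies*
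$$
f(A^{(T)})\ge c(\alpha T)^{-s_\star/(s_\star-1)} .
$$

The worst-case local rate is thus $T^{-2}$ for shortcut depth two and $T^{-1-1/(2n)}$ for shortcut depth three. A single unit of depth three has rate $O(T^{-3/2})$ at every width (Elhishi et al., 2026). The initialization in Theorem 4 depends on $T$, and the theorem makes no claim about random initializations.

## 5 Conclusion

We determined the worst order of gradient dominance over all global minimizers of a linear residual network with at least four units. The order is at most two for shortcuts of depth one or two. For longer shortcuts, each additional direction fixed by the target raises it by exactly two. For two or three units, our results only place the worst order between $r$ and $s_\star$ when $n\ge1$. It also remains open whether a number of units independent of $n$ suffices in Theorem 4.

## References

- Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16.
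- Akian, M., Bapat, R., and Gaubert, S. (2016). Non-archimedean valuations of eigenvalues of matrix polynomials. arXiv:1601.00438.
- Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Elhishi, A., Roux, C., and d'Aspremont, A. (2026). Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289.
- Frankel, P., Garrigos, G., and Peypouquet, J. (2015). Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. *J. Optim. Theory Appl.*, 165.
- Hardt, M. and Ma, T. (2016). Identity matters in deep learning. arXiv:1611.04231.
- He, K., Zhang, X., Ren, S., and Sun, J. (2016). Identity mappings in deep residual networks. arXiv:1603.05027.
- Josz, C. and Ouyang, W. (2026). Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553.
- Kollár, J. (1999). An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.*, 38.
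- Kulpa, W. (1997). The Poincaré–Miranda theorem. *Amer. Math. Monthly*, 104.
- Li, S., Jiao, J., Han, Y., and Weissman, T. (2016). Demystifying ResNet. arXiv:1611.01186.
- Sandier, E. (1998). Lower bounds for the energy of unit vector fields and applications. *J. Funct. Anal.*, 152.
- Zhang, S. Y. and Peyré, G. (2026). Global exponential convergence of two-layer linear network training. arXiv:2610.09356.
- Zhang, Y., Li, B., He, N., and Giannakis, G. B. (2026). ANCRe: Adaptive neural connection reassignment for efficient depth scaling. arXiv:2602.09009.
- Zhou, Y. and Liang, Y. (2017). Characterization of gradient dominance and regularity conditions for neural networks. arXiv:1710.06910.

# Supplementary Materials

## A Proof of Main Results

Throughout, we write $s=s_\star$.

### Proof of Proposition 1

Let $H_0=X$ and $H_k=W_k\cdots W_1X$. Then $H_k=H_{k-1}+P_k$. Hence $H_k=X+P_1+\dots+P_k$ and $f=F\circ\Psi$. All $W_k$ are invertible exactly when all $H_k$ are, and then $A_{k1}=B_{k1}H_{k-1}^{-1}$ defines an analytic inverse of $\Psi$.

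At a global minimizer, $H_l=Y$ is invertible, so all $W_k$ are invertible. Finally, $\nabla f(A)=D\Psi(A)^\top\nabla F(\Psi(A))$, so the two gradient norms are comparable near $A^*$. ∎

### Proof of Theorem 1

Let $K$ be the field of Hahn series in $t$ with real coefficients and real exponents, and let $v$ denote the lowest exponent, with $v(0)=\infty$. We only use that $K$ is a valued field containing the real Laurent series and all powers $t^a$, $a\in\mathbb R$. For a matrix, $v$ is the minimum over its entries. The following lemma is proved in Appendix B.

**Lemma 1 (partial trace).** *Let $D=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_\nu)$ over $K$, where $x_j=v(\varepsilon_j)$ satisfy $0=x_1\le\dots\le x_\nu<\infty$. Let $\delta>0$. There is an index $i\in[\nu]$ with $x_i\le2(i-1)\delta$, depending only on $(x_j)$ and $\delta$, such that the following holds. If $Z\in K^{\nu\times\nu}$ and an integer $p\ge1$ satisfy*
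$$
v(Z)\ge0,\qquad v(D^{-1}ZD)\ge0,\qquad v(Z^pD)>(p+2\nu-2)\delta,
$$
*then the sum of the first $i$ diagonal entries of $Z$ has valuation at least $\delta$.*

We also use the curve selection lemma (Bochnak et al., 1998, Proposition 8.1.13). It states that if $y$ lies in the closure of a semialgebraic set $\mathcal S$, then some real analytic curve equals $y$ at $t=0$ and lies in $\mathcal S$ for small $t>0$.

**Step 1: consequences of a small gradient.** By Proposition 1, it suffices to study $F$ near a zero $B^*$. At points with $e\ne0$, put
$$
\eta=\|e\|,\qquad E=e^\top/\eta,\qquad \gamma=\|\nabla F\|/\eta .
$$
Since $F=\Theta(\eta^2)$, we must show that $\gamma^s\ge c\,\eta^{s-1}$ near $B^*$ for some $c>0$. For $r=1$ this is immediate from (3), so let $r\ge2$.

By (3), the matrices
$$
G_{kq}=B_{k(q-1)}\cdots B_{k1}\,E\,B_{kr}\cdots B_{k(q+1)}
$$
have norm at most $\gamma$. They satisfy $EP_k=G_{k1}B_{k1}$ and $P_kE=B_{kr}G_{kr}$, as well as the telescoping identity $G_{k1}\cdots G_{kr}=(EP_k)^{r-1}E$. Therefore
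$$
EP_k=O(\gamma),\qquad P_kE=O(\gamma),\qquad (EP_k)^{r-1}E=O(\gamma^r). \tag{4}
$$
Summing over $k$ gives
$$
E(M+e)=O(\gamma),\qquad (M+e)E=O(\gamma). \tag{5}
$$
If $n=0$, then $M+e$ has a bounded inverse near $B^*$. Thus $1=\|E\|=O(\gamma)$, as required. From now on $n\ge1$, so $s\ge2$.

**Step 2: reduction to a curve.** Suppose the claim fails. Consider the tuples $(B,U,V,D,\eta,\gamma,c)$ in which $U,V$ are orthogonal, $D=\operatorname{diag}(\varepsilon_j)$ with $1=\varepsilon_1\ge\dots\ge\varepsilon_d\ge0$, and
$$
e=\eta UDV^\top,\qquad \eta>0,\qquad \eta\gamma=\|\nabla F\|,\qquad \gamma^s<c\,\eta^{s-1}.
$$
They form a semialgebraic set. Since $U,V,D$ range over compact sets, its closure contains a point with $B=B^*$ and $\eta=\gamma=c=0$. Choose an analytic curve through this point by curve selection. All quantities below are evaluated along it.

Let $\Pi$ be the orthogonal projector onto $\ker M$, and let $M^+$ be the pseudoinverse. Multiplying the first relation of (5) by $\Pi$ on both sides gives $\eta\|\Pi E\|^2=O(\gamma)$. The second relation gives
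$$
(I-\Pi)E=M^+ME=O(\gamma+\eta),
$$
so $\|\Pi E\|\to1$. Hence $\eta=O(\gamma)$.

It follows that $EM$, $ME$ and $(I-\Pi)E$ are all $O(\gamma)$. Since $\Pi E$ has rank at most $n$, we obtain
$$
\varepsilon_j=O(\gamma)\quad(j>n),\qquad EME=(EM)M^+(ME)=O(\gamma^2). \tag{6}
$$
Put $g=v(\gamma)$, so that $0<g<\infty$. Because $\gamma^s<c\,\eta^{s-1}$ and $c\to0$,
$$
0\le v(\eta/\gamma)<\frac{g}{s-1}. \tag{7}
$$

Define $Q_k=U^\top P_kV/\gamma$ for $k\in[l]$, and $Q_0=U^\top MV/\gamma$. For $k\in[l]$, the bounds (4) become
$$
v(DQ_k)\ge0,\qquad v(Q_kD)\ge0,\qquad v\big((DQ_k)^{r-1}D\big)\ge g. \tag{8}
$$
From (6) and the definition of $e$,
$$
v(DQ_0D)\ge g,\qquad \sum_{k=1}^lQ_k-Q_0=\frac\eta\gamma D. \tag{9}
$$
If $r=2$, the $(1,1)$ entries of $Q_0,\dots,Q_l$ all have valuation at least $g$. Then $v(\eta/\gamma)\ge g$, which contradicts (7).

**Step 3: the case $r\ge3$.** By (7), we can fix $\delta$ with $v(\eta/\gamma)<\delta<g/(s-1)$. Let $\nu$ be the number of indices with $x_j:=v(\varepsilon_j)<g$. By (6), $1\le\nu\le n$.

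Let $D'$ be obtained from $D$ by setting $\varepsilon_j=0$ for $j>\nu$. Then
$$
(DQ_k)^{r-1}D-(D'Q_k)^{r-1}D'=\sum_{a=0}^{r-1}(D'Q_k)^a(D-D')(Q_kD)^{r-1-a},
$$
and the right side has valuation at least $g$. Let $D_\nu$ and $Z_k$ be the leading $\nu\times\nu$ blocks of $D$ and $DQ_k$. From (8) and $s-1=r+2n-3$, we get
$$
v(Z_k)\ge0,\qquad v(D_\nu^{-1}Z_kD_\nu)\ge0,\qquad v(Z_k^{r-1}D_\nu)\ge g>(r+2\nu-3)\delta .
$$

Lemma 1 with $p=r-1$ gives a single index $i$ such that
$$
v\Big(\sum_{j\le i}\varepsilon_j(Q_k)_{jj}\Big)\ge\delta\qquad\text{for all }k\in[l].
$$
The same bound holds for $k=0$. Indeed, by (9) each term has valuation at least $g-x_i\ge g-2(n-1)\delta>\delta$. The identity in (9) now yields
$$
v\Big(\frac\eta\gamma\sum_{j\le i}\varepsilon_j^2\Big)\ge\delta .
$$
The real function $\sum_{j\le i}\varepsilon_j^2$ lies between $1$ and $i$, so its valuation is zero. Thus $v(\eta/\gamma)\ge\delta$, a contradiction. ∎

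### Proof of Theorem 2

**Coordinates and paths.** Multiply all $B_{kr}$ on the left by one orthogonal matrix and all $B_{k1}$ on the right by another. After this isometry, which we absorb into $\Psi$, we may assume that
$$
M=\sum_{j>n}\xi_ju_ju_j^\top,\qquad \xi_j>0 .
$$
Any point with $P_1=M$ and $P_k=0$ for $k>1$ is the image of a global minimizer under the diffeomorphism of Proposition 1, because in the original coordinates $H_k=Y$ for all $k\in[l]$.

A *path* in unit $k$ on hidden coordinate $h$ consists of vectors $a,b\in\mathbb R^d$ and scalars $w_2,\dots,w_{r-1}$. It contributes $u_hb^\top$ to $B_{k1}$, $w_qu_hu_h^\top$ to $B_{kq}$ for $1<q<r$, and $au_h^\top$ to $B_{kr}$. Its *weight* is $w=w_2\cdots w_{r-1}$. Unspecified scalars equal one, and units with no paths are zero.

If a unit is a sum of paths on distinct hidden coordinates, then $P_k=\sum w\,ab^\top$. By (3), only the following parts of its gradient can be nonzero:

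- for each path, the row $w\,a^\top e$ of $\nabla_{k1}F$ and the column $w\,eb$ of $\nabla_{kr}F$;
- for each ordered pair of its paths, possibly equal, and each $1<q<r$, the entry $(w_{r-1}\cdots w_{q+1})\,a^\top eb'\,(w'_{q-1}\cdots w'_2)$ of $\nabla_{kq}F$.

**The construction.** We use three kinds of paths.

- *Target paths*, for $j>n$, on coordinate $j$: $a=\xi_ju_j$ and $b=u_j$.
- The *seed*, on coordinate $1$: $a=b=tu_1$ and all $w_q=t$.
- *Relays* $(j,\pm)$, for $j\in[n-1]$ and $r\ge3$, on coordinate $j$: $a=b=u_j\pm tu_{j+1}$ and $w_2=-\mu_j/2$.

Place the target paths and the seed in unit 1. Without relays, $e=t^ru_1u_1^\top$ and $\|\nabla F\|=O(t^{2r-1})$. This is the usual example for one product (Elhishi et al., 2026). It gives the required curve when $r=2$, and also for the last assertion of the theorem.

Now let $r\ge3$. For even $j$, place $(j,+)$ in unit 1 and $(j,-)$ in unit 2. For odd $j$, place them in units 3 and 4. The vectors of distinct paths in the same unit then have disjoint supports. The error is $e=\operatorname{diag}(e_1,\dots,e_n,0,\dots,0)$, where, in $\mathbb R^n$,
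$$
(e_1,\dots,e_n)^\top=t^ru_1-\sum_{j<n}\mu_j(u_j+t^2u_{j+1}).
$$

The vectors $u_j+t^2u_{j+1}$ form a basis of the orthogonal complement of the vector $\pi$ with entries $\pi_j=(-t^2)^{n-j}$. Choose the $\mu_j$ so that $(e_1,\dots,e_n)^\top$ is the projection $t^r\pi_1\pi/\|\pi\|^2$. Then
$$
|e_j|=\Theta(t^{s+2(n-j)}),\qquad F=\Theta(t^{2s}).
$$
The relations $\mu_1=t^r-e_1$ and $\mu_j=-t^2\mu_{j-1}-e_j$ give $\mu_j=O(t^{r+2j-2})$. In particular, the curve converges to a point with $P_1=M$ and all other $P_k=0$.

**The gradient.** Terms involving two distinct paths vanish, since $e$ is diagonal and the supports are disjoint. Terms involving a target path also vanish. Each seed term is $O(t^{r-1}|e_1|)=O(t^{2s-1})$. The middle terms of a relay vanish because $a^\top eb=e_j+t^2e_{j+1}=0$. Its outer terms are
$$
O\big(|\mu_j|(|e_j|+t|e_{j+1}|)\big)=O\big(t^{r+2j-2}\,t^{s+2(n-j)-1}\big)=O(t^{2s-1}).
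$$
Proposition 1 transfers these estimates to $f$. If (1) holds with order $s'$ along this curve, then $2s-1\le2s-s/s'$, that is, $s'\ge s$. ∎

### Proof of Corollary 1

Here $M=0$, $n=d$ and $\Psi(0)=0$. Theorem 1 gives the upper bound, and for $r=1$ nothing more is needed. For $r\ge2$, let $B^*$ be the minimizer constructed above. An order that holds at $0$ also holds at $\lambda B^*$ for small $\lambda>0$. Since $F$ is homogeneous, it then holds at $B^*$, so it is at least $s$. ∎

### Proof of Theorem 3

Choose $R>0$ such that, on the closed ball of radius $2R$ around $A^*$, inequality (1) holds and $\nabla f$ is $L$-Lipschitz. Let $\alpha\le\alpha_0=1/L$ and $f_\tau=f(A^{(\tau)})$. The iterates are stationary once $f_\tau=0$, so we only consider steps with $f_\tau>0$.

If $\|A^{(\tau)}-A^*\|\le R$, the next step has length at most $R$, and
$$
f_{\tau+1}\le f_\tau-\tfrac\alpha2\|\nabla f(A^{(\tau)})\|^2. \tag{10}
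$$
By concavity of $x^{1/(2s)}$ and (1),
$$
f_\tau^{1/(2s)}-f_{\tau+1}^{1/(2s)}\ge\frac{c}{4s}\|A^{(\tau+1)}-A^{(\tau)}\| .
$$
By induction, all iterates stay within distance $R$ of $A^*$ if $\|A^{(0)}-A^*\|+(4s/c)f_0^{1/(2s)}<R$. This condition defines $\mathcal N$.

Put $\beta=1-1/s$. Then (1) and (10) give $f_\tau-f_{\tau+1}\ge\frac12\alpha c^2f_\tau^{1+\beta}$. By convexity of $x^{-\beta}$, we have $f_{\tau+1}^{-\beta}-f_\tau^{-\beta}\ge\frac12\beta\alpha c^2$. Summing gives $f_T\le(\beta c^2\alpha T/2)^{-1/\beta}$. ∎

### Proof of Theorem 4

We use the coordinates and paths from the proof of Theorem 2, and first assume $r\ge3$.

We need the Poincaré–Miranda theorem (Kulpa, 1997). It states that a continuous map $\varphi:[-1,1]^N\to\mathbb R^N$ has a zero if, for each $j$, we have $\varphi_j\le0$ on the face $\zeta_j=-1$ and $\varphi_j\ge0$ on the face $\zeta_j=1$.

**Step 1: a cube of initializations.** For $\zeta\in[-1,1]^{n-1}$, define
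$$
y_n=u_n,\quad y_j=u_j+\zeta_jt\,y_{j+1},\qquad \beta_1=t^r,\quad \beta_{j+1}=-(1-\zeta_j^2)t^2\beta_j .
$$
Place the target paths in unit 1. In unit 2, place a seed with $a=b=ty_1$ and all $w_q=t$. Give each of the $2n-2$ relays $(j,\pm)$ its own unit, with
$$
a=b=u_j\pm ty_{j+1},\qquad w_2=-\tfrac12(1\pm\zeta_j)\beta_j .
$$
Call this point $B(t,\zeta)$. It uses $2n$ units. The $j$-th pair of relays contributes
$$
-\beta_j\big[u_ju_j^\top+\zeta_jt(u_jy_{j+1}^\top+y_{j+1}u_j^\top)+t^2y_{j+1}y_{j+1}^\top\big]
=-\beta_jy_jy_j^\top+\beta_{j+1}y_{j+1}y_{j+1}^\top .
$$
The sum telescopes, giving $e=\beta_nu_nu_n^\top$. Hence $F\le t^{2s}/2$ on the cube, and $F=0$ on each of its faces.

As $t\to0$, the points $B(t,\zeta)$ converge uniformly to one point $B^*$, which has $P_1=M$ and all other $P_k=0$. Let $A^*=\Psi^{-1}(B^*)$, and take $\alpha_0$ from Theorem 3.

Let $\kappa\in(0,1)$ be a small constant, fixed in Step 3, and define $t$ by
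$$
\alpha T\,t^{2s-2}=\kappa^2 .
$$
Run gradient descent from $A^{(0)}=\Psi^{-1}(B(t,\zeta))$. For large $T$, these points lie in $\mathcal N$ and in the neighborhood of Theorem 3. By (10) and the Cauchy–Schwarz inequality,
$$
\|A^{(T)}-A^{(0)}\|^2\le2\alpha Tf(A^{(0)})\le\kappa^2t^2 .
$$
Since $\Psi$ is locally Lipschitz,
$$
\Psi(A^{(T)})=B(t,\zeta)+O(\kappa t). \tag{11}
$$
Here and below, implied constants do not depend on $\kappa,t,\zeta$ or $\alpha$.

**Step 2: one run ends with equal weights in every pair.** Suppose that a hidden coordinate $h$ is unused in unit $k$. This means that row $h$ of $A_{kq}$ vanishes for $q<r$, and column $h$ vanishes for $q>1$. The condition is the same in the $A$ and $B$ variables. Gradient descent preserves it, because
$$
\nabla_{A_{kq}}f=(A_{kr}\cdots A_{k(q+1)})^\top\,\Gamma_k\,(A_{k(q-1)}\cdots A_{k1})^\top,
$$
where $\Gamma_k$ is the gradient with respect to $W_k$. So in $\Psi(A^{(T)})$, the seed unit and each relay unit still consist of one path, unit 1 uses only coordinates $j>n$, and empty units remain zero.

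Let $w_{j,\pm}$ be the final weights of the relays, and set $\varphi_j(\zeta)=(-1)^j(w_{j,+}-w_{j,-})$. This function is continuous. On the faces of the cube, the initialization is a global minimizer and does not move, so there
$$
\varphi_j(\zeta)=(-1)^{j-1}\zeta_j\beta_j=\zeta_j|\beta_j| .
$$
The Poincaré–Miranda theorem gives a $\zeta$ such that $w_{j,+}=w_{j,-}=:-\mu_j/2$ for all $j$. If $n=1$, there is nothing to choose. We now bound the final error of this run from below.

**Step 3: equal weights force an error.** By (11), $\mu_j=O(t)$. The final vectors of the $j$-th pair can be written as
$$
a_\pm=\bar a_j\pm t\hat a_{j+1},\qquad b_\pm=\bar b_j\pm t\hat b_{j+1}.
$$
The pair therefore contributes $-\mu_j\bar a_j\bar b_j^\top-t^2\mu_j\hat a_{j+1}\hat b_{j+1}^\top$. The seed contributes $\lambda\hat a_1\hat b_1^\top$ with $\lambda=t^r(1+O(\kappa))$. Unit 1 contributes $\sum_{j>n}\xi_j\hat a_j\hat b_j^\top$. By (11), every barred or hatted vector with index $j$ is $u_j+O(\kappa+t)$.

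Set $\bar a_j=\bar b_j=u_j$ for $j\ge n$, and collect the vectors as the columns of four $d\times d$ matrices. Then
$$
e=\hat A\Lambda\hat B^\top-\bar A\Lambda'\bar B^\top,
$$
where
$$
\begin{aligned}
\Lambda&=\operatorname{diag}(\lambda,-t^2\mu_1,\dots,-t^2\mu_{n-1},\xi_{n+1},\dots,\xi_d),\\
\Lambda'&=\operatorname{diag}(\mu_1,\dots,\mu_{n-1},0,\xi_{n+1},\dots,\xi_d).
\end{aligned}
$$
Fix $\kappa$ so small that, for all small $t$, we have $\lambda\ge t^r/2$ and the four matrices have singular values in $[2^{-1/2},2^{1/2}]$. Weyl's inequality gives
$$
\tfrac12\sigma_i(\Lambda)\le2\sigma_i(\Lambda')+\|e\|\qquad(i\in[d]).
$$

Let $\rho_1\ge\dots\ge\rho_{n-1}$ be the numbers $|\mu_j|$ in decreasing order, and put $\rho_0=\infty$ and $\rho_n=0$. For small $t$, the $\xi_j$ are the $d-n$ largest singular values of both $\Lambda$ and $\Lambda'$. Taking $i=d-n+j$ therefore gives
$$
2\rho_j+\|e\|\ge\tfrac12\min\{\lambda,\ t^2\rho_{j-1}\}\qquad(j\in[n]).
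$$
Put $\vartheta_j=8^{-j}\lambda t^{2j-2}$. If $\|e\|\le2\vartheta_n$, then induction gives $2\rho_j\ge4\vartheta_j-2\vartheta_n\ge2\vartheta_j$ for every $j\in[n]$. This contradicts $\rho_n=0$. Hence $\|e\|>2\vartheta_n\ge8^{-n}t^s$, and
$$
f(A^{(T)})\ge\tfrac12\,64^{-n}\,t^{2s}=\tfrac12\,64^{-n}\Big(\frac{\kappa^2}{\alpha T}\Big)^{s/(s-1)} .
$$

**The case $r=2$.** Use only the target paths in unit 1 and the seed $a=b=tu_1$ in unit 2. The initial loss is $t^4/2$, so (11) holds with $s=2$. As in Step 3, the final point satisfies $\sigma_{d-n+1}(P_1+P_2)\ge\lambda/2\ge t^2/4$. Since $M$ has rank $d-n$, we get $\|e\|\ge t^2/4$, and the claim follows. ∎

## B Proof of the Partial Trace Lemma

**Step 1: choice of the index.** We run a process on the real line in time $\theta\ge0$. Initially, each index $j$ occupies the one-point interval $\{x_j\}$. An interval holding $h$ indices moves each endpoint outward at speed $h$. Intervals merge as soon as they meet, including at time zero. The indices held by one interval form a *cluster*.

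Clusters consist of consecutive indices, and there are finitely many merging times. A cluster of size $h$ has an interval of length $2h\theta$, since this property is preserved by growth and by merging.

Let $\omega_j(\theta)$ be the integral over $[0,\theta]$ of the size of the cluster containing $j$. Then $\omega_j\ge\theta$, and $[x_j-\omega_j,x_j+\omega_j]$ lies in the interval of that cluster. Consequently,
$$
|x_j-x_k|>\omega_j(\theta)+\omega_k(\theta)\quad\text{if $j,k$ are in different clusters at time }\theta. \tag{12}
$$

Let $[i]$ be the cluster containing $1$ at time $\delta$. Its interval has length $2i\delta$ and contains $[-\delta,x_i+\delta]$. Hence $x_i\le2(i-1)\delta$.

**Step 2: the valuation of the characteristic polynomial splits over clusters.** Let $z$ be an indeterminate. The Gauss valuation $v_\theta$ on $K(z)$ is defined on polynomials by
$$
v_\theta\Big(\sum_aq_az^a\Big)=\min_a\,\big(v(q_a)+a\theta\big),
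$$
and is extended to quotients by subtraction. For a nonzero polynomial of degree $h$, it is a continuous, piecewise linear function of $\theta$ with slopes in $[0,h]$. If $v_\theta(S)>0$ for a square matrix $S$, then expansion of the determinant and Cramer's rule give
$$
v_\theta(\det(I-S))=0,\qquad v_\theta\big((I-S)^{-1}\big)\ge0. \tag{13}
$$

The first two hypotheses of the lemma say that $v(Z_{jk})\ge\max\{0,x_j-x_k\}$. Put $N=\Delta^{-1}Z\Delta$ with $\Delta=\operatorname{diag}(t^{x_j/2})$. Then
$$
v(N_{jk})\ge\tfrac12|x_j-x_k|. \tag{14}
$$
For $J\subseteq[\nu]$, a subscript $J$ denotes the principal submatrix. Put $\chi_J=\det(zI-Z_J)=\det(zI-N_J)$, with $\chi_\varnothing=1$. Let $\Omega=\operatorname{diag}(t^{\omega_j(\theta)/2})$. We claim that, at every time $\theta$, every union $J$ of clusters satisfies
$$
v_\theta\big(\Omega_J(zI-N_J)^{-1}\Omega_J\big)\ge0, \tag{15}
$$
$$
v_\theta(\chi_J)=\sum_{\text{clusters }C\subseteq J}v_\theta(\chi_C). \tag{16}
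$$

*From single clusters to unions.* Suppose that (15) holds at time $\theta$ for each single cluster. Write
$$
\Omega_J^{-1}(zI-N_J)\Omega_J^{-1}=T_0-T_1,
$$
where $T_0$ is block diagonal along the clusters and $T_1$ has zero diagonal blocks. By assumption, $v_\theta(T_0^{-1})\ge0$. By (12) and (14), $v_\theta(T_1)>0$. Applying (13) to $T_0^{-1}T_1$ proves (15) and (16) for $J$ at time $\theta$.

*Time zero.* Here $\Omega=I$. The cofactors of $zI-N_C$ have $v_0\ge0$, and $v_0(\chi_C)\le0$ because $\chi_C$ is monic. So (15) holds for each cluster $C$.

*Between merging times.* Suppose that (15) holds for $C$ at time $\theta_0$, and that $C$ remains a cluster up to time $\theta$. Each entry of $(zI-N_C)^{-1}$ is a polynomial divided by $\chi_C$. Its valuation therefore decreases by at most $|C|(\theta-\theta_0)$. The two factors $\Omega_C$ together gain exactly this amount, so (15) persists.

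*At a merging time.* A new cluster is a union of clusters at all slightly earlier times, so it satisfies (15) at those times. By continuity in $\theta$, it satisfies (15) at the merging time.

Induction over the merging times proves the claim. At time $\delta$, equation (16) gives
$$
v_\delta(\chi_{[\nu]})=v_\delta(\chi_{[i]})+v_\delta(\chi_{[\nu]\setminus[i]}). \tag{17}
$$

**Step 3: using near-nilpotency.** From now on, subscripts $1$ and $2$ refer to the blocks $[i]$ and $[\nu]\setminus[i]$. If $i=\nu$, terms involving the second block are omitted. Let $R=(zI-Z)^{-1}$. Block inversion gives
$$
\det R_{11}=\frac{\chi_{[\nu]\setminus[i]}}{\chi_{[\nu]}},\qquad R_{12}=R_{11}Z_{12}(zI-Z_{22})^{-1}.
$$
By (17), $v_\delta(\det R_{11})=-v_\delta(\chi_{[i]})$.

The leading block of the identity $R(I-z^{-p}Z^p)=\sum_{a=0}^{p-1}z^{-a-1}Z^a$ is
$$
R_{11}(I-S)=z^{-1}L, \tag{18}
$$
where
$$
S=z^{-p}\big[(Z^p)_{11}+Z_{12}(zI-Z_{22})^{-1}(Z^p)_{21}\big],\qquad L=I+\sum_{a=1}^{p-1}z^{-a}(Z^a)_{11}.
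$$

By the third hypothesis, the first $i$ columns of $Z^p$ have valuation greater than
$$
(p+2\nu-2)\delta-x_i\ \ge\ \big(p+2(\nu-i)\big)\delta .
$$
Also $v_\delta\big((zI-Z_{22})^{-1}\big)\ge-(\nu-i)\delta$, since the cofactors have nonnegative valuation and the determinant is monic of degree $\nu-i$. Hence $v_\delta(S)>0$.

Taking determinants in (18) and using (13), we obtain
$$
v_\delta\big(z^{-i}\chi_{[i]}\big)+v_\delta(\det L)=0 .
$$
Both $z^{-i}\chi_{[i]}$ and $\det L$ are polynomials in $z^{-1}$ with constant term one. Each therefore has valuation at most zero, so both valuations equal zero. The coefficient of $z^{-1}$ in $z^{-i}\chi_{[i]}$ is $-\operatorname{tr}Z_{11}$. It follows that $v(\operatorname{tr}Z_{11})\ge\delta$. ∎
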